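# A Sum-of-Squares Lower Bound for k-Steiner Forest Beyond the Star Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Steiner forest problem asks for a cheapest forest that connects at least $k$ out of $d$ given pairs in an $n$-vertex graph. Segev and Segev approximated it to within $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$, and the dependence on $n$ has since been reduced to $n^{0.3+\varepsilon}$. The known polynomial lower bounds come from unit-cost stars, where the ratio $n^{3-2\sqrt2+\varepsilon}\approx n^{0.172}$ is attainable.

We prove a stronger lower bound on trees. For every $\varepsilon>0$, every fixed level of the sum-of-squares hierarchy over the cut relaxation has integrality gap at least $\max\{n^{2/11-\varepsilon},d^{1/7-\varepsilon}\}$ on an infinite family of unit-cost trees. This holds even when the bound on the objective is lifted as a constraint. The result is an unconditional integrality gap, not an NP-hardness result.

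## 1 Introduction

The input to the *$k$-Steiner forest* problem is an undirected graph $G=(V,E)$ on $n$ vertices, a cost function $c:E\to\mathbb R_+$, a collection $\mathcal D=\{(s_1,t_1),\dots,(s_d,t_d)\}$ of distinct demands, and an integer $k\le d$. A feasible solution is a forest containing an $s_i$-$t_i$ path for at least $k$ indices $i$. The minimum cost of such a forest is denoted by OPT.

Hajiaghayi and Jain [9] observed that on a unit-cost star this is the *smallest $k$-edge subgraph* problem. Segev and Segev [14] gave the first non-trivial algorithm for general graphs, with ratio $O(\min\{n^{2/3},\sqrt d\}\cdot\log d)$. How far can these two exponents be lowered? To our knowledge, all previous polynomial lower bounds go through stars. They give the exponent $3-2\sqrt2$ in $n$ and, when tuned for the number of demands, the exponent $1/8$ in $d$. The first of these is attained by an algorithm for unit-cost stars [4], which leaves open the possibility that general graphs are no harder.

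### 1.1 Results and techniques

We rule out this possibility for every fixed level of the sum-of-squares (Lasserre) hierarchy. Given a budget $\Delta$, consider Boolean variables $x_e$ for the edges and $w_i$ for the demands, subject to

$$\sum_{e}c(e)x_e\le\Delta,\qquad \sum_i w_i\ge k,\qquad \sum_{e\in\delta(U)}x_e\ge w_i\quad\text{whenever $U\subseteq V$ separates $s_i$ from $t_i$.}\tag{1.1}$$

A *level-$R$ solution* is a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $2R+1$. It must satisfy $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[f^2]\ge0$ and $\tilde{\mathbb E}[gf^2]\ge0$, for every $f$ of degree at most $R$ and every constraint $g\ge0$ in (1.1). Let $\mathrm{SOS}_R$ be the least $\Delta$ admitting such a solution.

**Theorem 1.** *For every fixed $\varepsilon>0$ and $R\ge1$, there are arbitrarily large $k$-Steiner forest instances on unit-cost trees with*
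$$\mathrm{OPT}\ \ge\ \max\{n^{2/11-\varepsilon},\,d^{1/7-\varepsilon}\}\cdot\mathrm{SOS}_R .$$

Note that $2/11\approx0.182$ exceeds $3-2\sqrt2$.

**Why depth helps.** Take a random demand graph and replace each of its vertices by about $r$ terminals, so that each demand becomes a biclique. On a star this is useless, since an integral solution can buy all copies of a vertex as readily as the relaxation can. We instead scatter the copies at random along the bottom of a deep tree. An integral solution that buys many copies of many vertices must then pay heavily in the upper levels. The relaxation cannot rule out that these copies all lie under a thin subtree.

**From average positivity to positivity.** Our solution is obtained by pseudo-calibration [1]. Its moment matrix is approximately non-negative on average against vectors that are low-degree polynomials in the instance. This alone does not make it positive semidefinite. We show that the averaged quadratic form has its eigenvalues in a few narrow clusters, whose number does not depend on the degree of the test vectors. A polynomial vanishing at the cluster centers then excludes significant negative eigenvalues for almost every instance. This replaces the approximate factorization into graph matrices used in [1, 10].

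### 1.2 Related work

Gupta, Hajiaghayi, Nagarajan and Ravi [8] improved the ratio of [14] to $O(\min\{\sqrt n,\sqrt k\})$. Chlamtáč [3] recently obtained $n^{0.3+\varepsilon}$, and used stars to give evidence that $\sqrt k$ is essentially optimal as a function of $k$. Under the Exponential Time Hypothesis, the work of Manurangsi [11] gives almost-polynomial hardness, again on stars.

The algorithm of Chlamtáč, Dinitz and Krauthgamer [4] for smallest $k$-edge subgraph follows the log-density method of Bhaskara et al. [2]. The two results closest to ours also concern that method. Chlamtáč and Manurangsi [6] matched the ratio of [4] by a Sherali–Adams gap. Jones, Potechin, Rajendran and Xu [10] proved sum-of-squares lower bounds for densest $k$-subgraph at the log-density threshold. Both results allow a growing number of levels, whereas ours is for a fixed level.

We borrow three further ideas. Planting many large sets with a small union comes from work on minimum $k$-union [5]. Excluding small dense subgraphs is a step in [7, 10]. Expanding a polynomial in the noise of a planted model, to obtain a triangular system, appears in the work of Schramm and Wein [13].

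### 1.3 Notation

Fix an integer $\ell\ge10$, let the integer $q$ tend to infinity, and put $r=q^\ell$ and $L=4\ell$, so that $q^L=r^4$. Constants in $O(\cdot)$, and quantities called *bounded*, may depend on any fixed parameter but not on $q$. We write $A\lesssim B$ if $A\le q^CB$ for large $q$, where $C$ is an absolute constant, independent of $\ell$. *With high probability* means with probability $1-o(1)$.

## 2 A Random Tree with No Cheap Solution

### 2.1 The construction

**The backbone.** The root has $r^2$ children. Each is the top of a complete $q^2$-ary tree of depth $L$, called a *branch*. Levels are numbered $0,\dots,L$, so level $j$ has $r^2q^{2j}$ nodes. The edge from a level-$j$ node to its parent costs $q^{L-j}$. Let $Y$ be the set of $r^{10}$ nodes on level $L$.

**The random graph.** Let $Z$ be an auxiliary set of $r^{10}$ *owners*. We draw a graph $H$ whose edges, called *links*, are independent and of two kinds:

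- each *tie* $zz'$, for distinct $z,z'\in Z$, is present with probability $r^{-8}$;
- each *hook* $zy$, for $z\in Z$ and $y\in Y$, is present with probability $r^{-9}$.

We denote the probability of a link $e$ by $p_e$.

**Terminals and demands.** For each hook $zy\in H$, attach a new leaf to $y$ by an edge of cost 1. This leaf is a *terminal* owned by $z$. Two terminals form a demand if their owners are tied and they hang from different branches. Finally, set $k=r^8/q^{10}$.

The backbone has total cost $O(r^{10})$. Subdividing its edges into unit-cost edges does not change OPT. By Markov's inequality, the subdivided instance satisfies, with high probability,
$$n\le qr^{11},\qquad d\le qr^{14}.\tag{2.1}$$

### 2.2 Bounding the number of connected demands

**Theorem 2.** *With high probability, every forest of cost $M\le r^8$ connects $\lesssim M$ demands. In particular, every feasible solution has cost $\gtrsim r^8$.*

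For $S,S'\subseteq Z$, let $e(S,S')$ count the ties with one end in $S$ and the other in $S'$. For a set $X$ of level-$j$ nodes, let $\alpha(X)=|X|/(rq^{2j})$. This is the expected number of terminals that a given owner has below $X$.

**Lemma 3.** *With high probability, each owner has fewer than $qr$ terminals, and for all $S,S'\subseteq Z$ and all subsets $X$ of a level:*

1. *$e(S,S')\le 6r^{-8}|S||S'|+(|S|+|S'|)\log^2q$.*
2. *The owners in $S$ have at most $6\alpha(X)|S|+(|S|+|X|)\log^2q$ terminals below $X$.*
3. *At most $6r^2\alpha(X)|S|+(|S|+|X|)\log^2q$ owners outside $S$ are tied to $S$ and have a terminal below $X$.*

*Proof.* Each quantity is a sum of independent indicators. In item 3, this is because distinct owners outside $S$ involve disjoint sets of links. Such a sum exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. In each item the first term is at least six times the mean, and there are $q^{O(u)}$ choices of sets with total size $u$. A union bound proves all the claims. ∎

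*Proof of Theorem 2.* Every demand path contains the root, so it suffices to consider a subtree $T$ containing the root, of cost at most $M$. Its set $X_j$ of level-$j$ nodes satisfies
$$|X_j|\le Mq^j/r^4,\qquad \alpha(X_j)\le r^3/q^j.\tag{2.2}$$
For $\mu\in\{1,q,\dots,q^\ell\}$, let $S_\mu$ be the set of owners whose number of terminals in $T$ lies in $[\mu,q\mu)$. Clearly $\mu|S_\mu|\le M$.

When $\mu\ge q$, choose $j$ with $q^j=qr^3/\mu$. Then $\alpha(X_j)\le\mu/q$, so item 2 gives $\mu|S_\mu|\le2|X_j|\log^2q$. By (2.2),
$$\mu^2|S_\mu|\lesssim M/r\qquad\text{for }\mu\ge q.\tag{2.3}$$

There are boundedly many classes, so fix $S=S_\mu$ and $S'=S_{\mu'}$ with $|S|\le|S'|$. Let $S''$ consist of the owners in $S'\setminus S$ that are tied to $S$. Apply item 1 to $S$ and $(S\cap S')\cup S''$. The number of connected demands between the two classes is then at most
$$q^2\mu\mu'\,e(S,S')\ \lesssim\ r^{-8}M^2+\mu\mu'(|S|+|S''|).$$
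The first term is at most $M$. For the second we distinguish three cases.

*Case 1: $\mu=1$.* The term is at most $2\mu'|S'|\le2M$.

*Case 2: $\mu'\ge q$.* The term is at most $2r\mu'|S'|$, which is $\lesssim M$ by (2.3).

*Case 3: $\mu\ge q$ and $\mu'=1$.* Choose $j$ with $q^j=r^4/\mu$, so that $|X_j|\le M/\mu$ and $\alpha(X_j)\le\mu/r$. Every owner in $S''$ has a terminal below $X_j$. Hence item 3 and (2.3) give
$$\mu(|S|+|S''|)\ \lesssim\ r\mu^2|S|+\mu|S|+\mu|X_j|\ \lesssim\ M.\qquad∎$$

## 3 The Sum-of-Squares Solution

We now show that with high probability the same instance has $\mathrm{SOS}_R=O(r^6)$.

### 3.1 A planted distribution and its pseudo-expectation

**The planted distribution.** Let $I$ consist of the owners and of the backbone nodes on levels $1,\dots,L$. Draw independent bits $\xi_i$, for $i\in I$, with means $\rho_i=r^{-5}$ for owners and $\rho_i=1/q$ for nodes. Write $\xi_C=\prod_{i\in C}\xi_i$ and $\rho(C)=\prod_{i\in C}\rho_i$.

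Let $P(v)$ be the set of nodes of $I$ on the path from the root to $v$. The *scope* of a link is $\sigma(zz')=\{z,z'\}$ or $\sigma(zy)=\{z\}\cup P(y)$. For a set of links $F$, let $\sigma(F)$ be the union of their scopes. Given $\xi$, include each link $e$ in $H$ independently with probability $p_e(1+\lambda\psi_e)$, where
$$\psi_{zz'}=r^4\xi_z\xi_{z'},\qquad \psi_{zy}=\xi_z\,(r^4\xi_{P(y)}-1).$$
We write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ for this distribution, always with $0\le\lambda\le q^{-2}$. Under $\mathbb P_0$, the graph $H$ is that of Section 2. The planted model has $\lambda=\lambda_0:=q^{-3}$.

**The planted solution.** Assign the monomial $\xi_{P(v)}$ to the edge above $v$, or to each of its pieces after subdivision. Assign $\xi_{\sigma(zy)}$ to the terminal edge of the hook $zy$, and assign to each demand the product of the monomials of its two terminal edges. Let $\mathrm{cost}(H,\xi)$ and $\mathrm{conn}(H,\xi)$ be the resulting values of $\sum c(e)x_e$ and $\sum w_i$. The next lemma is proved in Appendix A.

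**Lemma 4.** *Under $\mathbb P_{\lambda_0}$, the variable $\mathrm{cost}$ has mean $\Theta(r^6)$ and $\mathrm{conn}$ has mean $\Theta(qk)$. Each is within a factor $1\pm1/q$ of its mean, except with probability smaller than any fixed power of $1/q$.*

**The pseudo-expectation.** Let $H_e$ indicate that $e\in H$, and put
$$\chi_e=\frac{H_e-p_e}{\sqrt{p_e(1-p_e)}},\qquad m_e=\sqrt{\frac{p_e}{1-p_e}}\;\psi_e,$$
so that $\mathbb E_\lambda[\chi_e\mid\xi]=\lambda m_e$. A set in a subscript denotes a product. Given an integer $R_0\ge1$, let $J=6\ell R_0+3$ and $D_0=40\ell+J$, and define
$$\tilde{\mathbb E}_H[\varphi]=\sum_{|F|\le D_0}\lambda_0^{|F|}\chi_F(H)\,\mathbb E_\xi[m_F\,\varphi].$$
The density of $\mathbb P_\lambda$ relative to $\mathbb P_0$ is $\prod_e(1+\lambda m_e\chi_e)$. Therefore, for any function $\varphi(H,\xi)$,
$$\mathbb E_\lambda[\varphi]=\sum_j\phi_j\lambda^j\quad\Longrightarrow\quad\mathbb E_0\big[\tilde{\mathbb E}_H[\varphi]\big]=\sum_{j\le D_0}\phi_j\lambda_0^j.\tag{3.1}$$

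**Theorem 5.** *Let $g(H,\xi)$ have degree at most 3 in $H$ and satisfy $|g|\le r^{40}$. Suppose that $g=1+O(1/q)$ under $\mathbb P_{\lambda_0}$, except with probability smaller than any fixed power of $1/q$. Then, with high probability under $\mathbb P_0$, we have $\tilde{\mathbb E}_H[gf^2]>0$ for every non-zero multilinear $f(\xi)$ of degree at most $R_0$.*

*Proof of Theorem 1.* Let $R_0=2(L+1)(R+1)$ and $\Delta=2\,\mathbb E_{\lambda_0}[\mathrm{cost}]$. By Lemma 4, Theorem 5 applies to each of
$$1,\qquad\frac{\Delta-\mathrm{cost}}{\Delta/2},\qquad\frac{\mathrm{conn}-k}{\mathbb E_{\lambda_0}[\mathrm{conn}]-k}.$$
Substitute the planted monomials for the variables of (1.1), and divide $\tilde{\mathbb E}_H$ by $\tilde{\mathbb E}_H[1]>0$. Squares are then non-negative, and the first two constraints hold.

A cut separating $s_i$ from $t_i$ contains an edge $e$ of their path, and the monomial of $x_e$ divides that of $w_i$. The cut constraint therefore equals $(x_e-w_i)^2$ plus the squares of the remaining edge variables, so it holds as well. Thus $\mathrm{SOS}_R=O(r^6)$. Since $\tilde{\mathbb E}[w_i]\le1$, we also get $d\ge k$, so the instance is feasible.

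Theorem 2 now gives $\mathrm{OPT}/\mathrm{SOS}_R\gtrsim r^2$. The result follows from (2.1) by taking $\ell$ large in terms of $\varepsilon$. ∎

The remainder of this section proves Theorem 5.

### 3.2 Clustering the spectrum

**A counting bound.** Let $\beta(C)$ be the number of branches that meet $C\subseteq I$. Let $\beta(F|C)$ be the number that meet $\sigma(F)$ but not $C$, and let $h(F)$ be the number of hooks in $F$. For bounded $j$ and $|C|$,
$$\sum_{|F|=j}\rho(\sigma(F)\setminus C)^2\;r^{-2\beta(F|C)}=O(1).\tag{3.2}$$
To see this, specify the links one at a time. An owner is either one of the $O(1)$ owners in $C$ or already used, or one of at most $r^{10}$ new owners, each contributing a factor $r^{-10}$. The same holds for the branch of a hook, with $r^2$ in place of $r^{10}$, and for each successive node on its path, with $q^2$.

**Sparse sets.** Let $W(F)=\rho(\sigma(F))\,(r^4/q)^{|F|}$. Call a set of links $F$ *dense* if $W(F)>1$, and *sparse* if it has no dense subset.

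**Test functions.** Let $R_1=4(L+1)J$, and let $D$ be a constant to be chosen in Section 3.4. Let $\mathcal A^+$ be the Euclidean space of vectors $a(S,F)$, where $F$ is sparse, $|F|\le D$, $S\subseteq I$ and $|S|\le R_1+(L+1)(D-|F|)$. Let $\mathcal A$ be the subspace supported on $|S|\le R_1$. With $\bar\xi_i=\xi_i-\rho_i$ and $\omega(S)=r^{-\beta(S)/2}$, put
$$f_a=\sum_{S,F}a(S,F)\,\omega(S)\,\bar\xi_S\,\chi_F .$$
We first rewrite $f_a$ in terms of the noise variables $\nu_e=\chi_e-\lambda m_e$.

**Lemma 6.** *For $a\in\mathcal A^+$ we have $f_a=\sum b(C,F)\,\omega(C)\,\bar\xi_C\,\nu_F$, where $b=a+\sum_{j=1}^D\lambda^jT_ja$. Each $T_j:\mathcal A^+\to\mathcal A^+$ has norm $O(1)$ and changes the size of the first index by at most $(L+1)j$.*

*Proof.* Expand $\chi_F=\sum_{A\subseteq F}\lambda^{|A|}m_A\nu_{F\setminus A}$. For $|A|=j$, the entry of $T_j$ in row $(C,F\setminus A)$ and column $(S,F)$ is $\kappa\,\omega(S)/\omega(C)$, where $\kappa$ is the coefficient of $\bar\xi_C$ in $\bar\xi_Sm_A$. This vanishes unless $S$ and $C$ agree outside $\sigma(A)$. So every column has $O(1)$ non-zero entries, and by Cauchy–Schwarz it suffices to bound the sum of squares in each row.

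The coefficient $\kappa$ is the expectation of the discrete derivative of $\bar\xi_Sm_A$ in the coordinates $C$. We have $|\bar\xi_S|\le1$ and
$$|m_{zz'}|=O(\xi_z\xi_{z'}),\qquad |m_{zy}|=O\big(r^{-1/2}\,\xi_z\,(\xi_{P(y)}+\rho(P(y)))\big).$$
These bounds are monotone in $\xi$. Setting the bits in $C$ to 1 gives $\kappa^2=O\big(r^{-h(A)}\rho(\sigma(A)\setminus C)^2\big)$.

We claim that $\kappa\ne0$ implies $\beta(C)-\beta(S)-h(A)\le-2\beta(A|C)$, and check this one branch at a time.

- A branch with no hook of $A$ meets $C$ if and only if it meets $S$, so it contributes 0 to both sides.
- A branch that has a hook of $A$ and meets $C$ contributes at most 0 on the left, and 0 on the right.
- A branch that has a hook of $A$ and misses $C$ contributes at most $-2$ on the left, unless it has a single hook $zy$ and also misses $S$. In that case $r^4\xi_{P(y)}-1$ is an independent factor of mean zero, and $\kappa=0$.

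Given the row and $A$, there are $O(1)$ choices of $S$. The lemma now follows from (3.2). ∎

Let $Q(a)=\mathbb E_{\lambda_0}[f_a^2]$, and let $a_{\rm low}$ be the restriction of $a$ to $|S|\le R_0$.

**Lemma 7.** *There is a set $\Gamma$ of bounded non-negative numbers, whose cardinality is bounded independently of $D$, such that:*

1. *$\mathbb E_\lambda[f_a^2]=O(\|a\|^2)$ for all $a\in\mathcal A$ and all $\lambda$.*
2. *$\|a_{\rm low}\|^2\le O(r^{6R_0})\,Q(a)+O(q^{-2})\|a\|^2$ for all $a\in\mathcal A$.*
3. *Every eigenvalue of $Q$ on $\mathcal A$ has the form $(1+O(q^{-1/2}))\gamma+O(q^{-J})$ with $\gamma\in\Gamma$.*

*Proof.* We work in $\mathcal A^+$ until the last step.

*Decomposing the form.* Given $\xi$, the variables $\nu_e$ are independent and centered. For $\lambda=\lambda_0$, the variance of $\nu_e$ is $(1+O(1/q))\Lambda^{\xi_{\sigma(e)}}$, where $\Lambda=r^4/q^3$. In Lemma 6, split each $C$ into $C_0=C\setminus\sigma(F)$ and $C_1=C\cap\sigma(F)$. Terms with different pairs $(F,C_0)$ are orthogonal. For each such pair, pass to uncentered monomials by defining $b'$ through
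$$\sum_{C_1}b(C,F)\,\omega(C)\,\bar\xi_{C_1}=\sum_{C_1}b'(C,F)\,\omega(C)\,\xi_{C_1}.$$
Since $\omega$ is non-increasing and $\rho_i\le1/q$, the part of the map $b\mapsto b'$ that deletes $i$ elements has norm $O(q^{-i})$. In particular, $\|b'-a\|=O(1/q)\|a\|$. Abbreviating $v(C_1)=b'(C,F)\,\omega(C)$, we obtain
$$Q(a)=(1+O(1/q))\sum_{F,C_0}\ \sum_{B\subseteq\sigma(F)}\pi(B)\Big(\sum_{C_1\subseteq B}v(C_1)\Big)^2,\tag{3.3}$$
where $\pi(B)=\rho(C_0\cup B)\,\Lambda^{|F[B]|}$ and $F[B]=\{e\in F:\sigma(e)\subseteq B\}$.

We have $W(F[B])\le1$ and $\Lambda\le r^4/q^2$. So $\pi(B)$ loses a factor of at least $q$ for each link of $F[B]$, and for each element of $C_0\cup B$ outside their scopes. Hence
$$\pi(B)\le q^{-|C_0\cup B|/(L+1)}.\tag{3.4}$$

*Items 1 and 2.* For any $\lambda$, the right side of (3.3) with $\Lambda=r^4/q^2$ bounds $\mathbb E_\lambda[f_a^2]$ up to a constant, and (3.4) still holds. This gives item 1. If $|C|\le R_0$, then $v(C_1)$ is an alternating sum of the inner sums in (3.3) over $B\subseteq C_1$. For these, $\pi(B)\ge r^{-5R_0}$ and $\omega(C)^2\ge r^{-R_0}$. Thus $\|b'_{\rm low}\|^2=O(r^{6R_0})\,Q(a)$, which gives item 2.

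*Splitting into blocks.* Fix $(F,C_0)$. The values of $\pi$ are integer powers of $q$, and
$$\pi(B\cup B')\,\pi(B\cap B')\ge\pi(B)\,\pi(B').$$
It follows that among the supersets of $B$ in $\sigma(F)$ that maximize $\pi$ there is a unique largest one, $\mathrm{cl}(B)$. Define
$$u(B)=\pi(B)^{1/2}\sum_{C_1\subseteq B:\ \mathrm{cl}(C_1)=\mathrm{cl}(B)}v(C_1).$$
If $C_1\subseteq B$ and $K=\mathrm{cl}(C_1)$, then $C_1\subseteq B\cap K\subseteq K$, so $\mathrm{cl}(B\cap K)=K$. Grouping the subsets of $B$ by their closures $K$ therefore gives
$$\pi(B)^{1/2}\sum_{C_1\subseteq B}v(C_1)=\sum_K\Big(\frac{\pi(B)}{\pi(B\cap K)}\Big)^{1/2}u(B\cap K).$$
The term with $K=\mathrm{cl}(B)$ is $u(B)$. In every other term $B\not\subseteq K$, and hence
$$\pi(B)/\pi(B\cap K)\le\pi(B\cup K)/\pi(K)\le1/q.$$
Collecting all pairs $(F,C_0)$, we conclude that $Q(a)=(1+O(q^{-1/2}))\|u\|^2$.

The matrix $N$ of the map $b'\mapsto u$ is block diagonal, with one block of bounded size for each $(F,C_0,K)$. Its non-zero entries are integer powers of $q^{1/2}$. By (3.4), those in a given block are at most
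$$\pi(K)^{1/2}\le q^{-|C_0\cup K|/(2L+2)}.\tag{3.5}$$
Obtain $N'$ by replacing all entries below $q^{-J}$ with zero, so that $\|N-N'\|=O(q^{-J})$. A non-zero block of $N'$ has at most $2^{(2L+2)J}$ rows and columns, with entries in $\{0,1,q^{-1/2},\dots,q^{-J}\}$. The number of such matrices depends only on $L$ and $J$. Let $\Gamma$ consist of zero and their squared singular values. By the min-max principle, item 3 holds on $\mathcal A^+$.

*Restricting to $\mathcal A$.* Suppose that $a$ is supported on $|S|>R_1$. The part of $a\mapsto b'$ that applies $T_j$ and then deletes $i$ elements has norm $O(q^{-i-j})$, where $T_0$ is the identity. It reaches a set of size at most $R_1/2$ only if $i+j>J$. By (3.5), larger sets index zero columns of $N'$. Hence $Q(a)=O(q^{-2J})\|a\|^2$.

It follows that $Q$ differs by $O(q^{-J})$ in norm from its composition with the projection onto $\mathcal A$. This proves item 3. ∎

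### 3.3 Discarding dense subgraphs

The test functions involve only sparse sets. To justify this restriction, let $\mathcal E$ be the event that $H$ contains no dense set of at most $D$ links.

**Lemma 8.** *Uniformly in $\lambda$:*

1. *$\mathbb E_\lambda[(1-1_{\mathcal E})f_a^2]=O(1/q)\,\mathbb E_\lambda[f_a^2]$ for all $a\in\mathcal A$. In particular, $\mathcal E$ holds with high probability.*
2. *For every constant $s$ there is a polynomial $\theta(H)$ of bounded degree, independent of $\lambda$, with $\mathbb E_\lambda|\theta-1_{\mathcal E}|=O(q^{-s})$.*

*Proof.* Call an inclusion-minimal dense set of at most $D$ links an *obstruction*, and call a union of obstructions a *core*. A core $U$ has two properties.

First, no branch contains exactly one hook of $U$. Indeed, deleting a hook that is alone in its branch increases $W$, so no obstruction has such a hook.

Second, $W(U)\ge W(A)$ for all $A\subseteq U$. Indeed, for any obstruction $U'$,
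$$W(A\cup U')\ge W(A)\,W(U')/W(A\cap U')\ge W(A).$$
Equivalently,
$$r^{-4|U\setminus A|}\le q^{-|U\setminus A|}\,\rho(\sigma(U)\setminus\sigma(A)).\tag{3.6}$$

Now fix bounded sets $A$ and $C\supseteq\sigma(A)$, and let $U\supseteq A$ be a core with $|U\setminus A|=j$. Conditioned on any values of the bits in $C$, the probability that $U\setminus A\subseteq H$ is at most
$$r^{-8j-h(U\setminus A)}\sum_{A'\subseteq U\setminus A}r^{4|A'|}\,\rho(\sigma(A')\setminus C).$$
Write $r^{-8j+4|A'|}=r^{-4j}\cdot r^{-4(j-|A'|)}$, and apply (3.6) to $A$ and to $A\cup A'$. The first property gives $h(U\setminus A)\ge2\beta(U\setminus A\,|\,C)$. So the probability is
$$O(q^{-j})\;\rho(\sigma(U\setminus A)\setminus C)^2\;r^{-2\beta(U\setminus A|C)}.$$
Summing by (3.2) yields, for bounded $j$,
$$\sum_{\text{cores }U\supseteq A,\ |U\setminus A|=j}\ \max\ \mathbb P_\lambda\big[U\setminus A\subseteq H\mid(\xi_i)_{i\in C}\big]=O(q^{-j}).\tag{3.7}$$

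For item 1, view $\mathbb P_\lambda$ as a product space. Its coordinates are the bits $\xi_i$ and, for each link, a uniform number in $[0,1]$ that is compared with the link's probability. Let $f_a=\sum_Tf_T$ be the Efron–Stein decomposition [12, Section 8.3], in which the $f_T$ are orthogonal and $f_T$ depends only on the coordinates in $T$. Each $T$ that occurs is bounded, and its links form a sparse set.

For an obstruction $U$, group the $f_T$ by the intersection of $T$ with the coordinates $U\cup\sigma(U)$, which determine $H_U$. Apply Cauchy–Schwarz to these $O(1)$ groups, and in each group average $H_U$ over the coordinates outside the intersection. This gives
$$\mathbb E_\lambda[H_Uf_a^2]\le O(1)\sum_T\mathbb E_\lambda[f_T^2]\cdot\sup\mathbb E_\lambda[H_U\mid T].$$
Sum this over all obstructions $U$. For fixed $T$ there are $O(1)$ choices of $A=U\cap T$, and $A\ne U$ because $A$ is sparse. Thus (3.7) applies with $j\ge1$, and item 1 follows.

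For item 2, expand $1_{\mathcal E}=\prod_U(1-H_U)$ over the obstructions. The result is a combination of monomials $H_K$ indexed by cores, with coefficients bounded in terms of $|K|$. Let $\theta$ consist of the terms with $|K|\le s$.

If the union of all obstructions in $H$ has at most $s$ links, then $\theta=1_{\mathcal E}$. Otherwise $1_{\mathcal E}=0$, and every core in $H$ of size at most $s$ extends to a core in $H$ of size in $(s,s+D]$. So $|\theta-1_{\mathcal E}|$ is at most a constant times the number of the latter cores. By (3.7) with $A=C=\emptyset$, their expected number is $O(q^{-s})$. ∎

### 3.4 Passing to an individual instance

We are ready to prove Theorem 5. Let $\eta=q^{2-J}$, and define a matrix indexed by the subsets of $I$ of size at most $R_1$:
$$\mathbf M(H)_{S,S'}=\omega(S)\,\omega(S')\,\tilde{\mathbb E}_H[g\,\bar\xi_S\bar\xi_{S'}]-\eta\cdot1[S=S',\ |S|\le R_0].$$
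It suffices to show that $\mathbf M(H)\succeq-q^{1-J}\,\mathrm{Id}$ with high probability. Since $\eta>q^{1-J}$, the theorem then follows by restricting to $|S|\le R_0$.

**The averaged operator.** Regard $a\in\mathcal A$ as the vector-valued polynomial $a(H)_S=\sum_Fa(S,F)\chi_F$, and define
$$\langle a,a'\rangle=\mathbb E_0[1_{\mathcal E}\,a(H)^{\top}a'(H)].$$
Applying Lemma 8 with $\lambda=0$ to each coordinate gives $\langle a,a\rangle=(1+O(1/q))\|a\|^2$. Let $\mathcal M$ be the self-adjoint operator on this inner product space defined by
$$\langle a,\mathcal Ma'\rangle=\mathbb E_0[1_{\mathcal E}\,a(H)^\top\mathbf M(H)\,a'(H)].$$

**Lemma 9.** *Every eigenvalue of $\mathcal M$ has the form $(1+O(q^{-1/2}))\gamma+O(q^{-J})$ with $\gamma\in\Gamma$.*

*Proof.* Let $\|a\|=1$. Both $gf_a^2$ and $\tilde{\mathbb E}_H[gf_a^2]$ are bounded pointwise by a fixed power of $q$. By Lemma 8, we can choose $\theta$ so that exchanging $1_{\mathcal E}$ and $\theta$ changes each expectation below by $O(q^{-J})$.

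The function $\mathbb E_\lambda[\theta gf_a^2]=\sum_j\phi_j\lambda^j$ is a polynomial of bounded degree in $\lambda$. By item 1 of Lemma 7, it is $O(r^{40})$ on $[0,q^{-2}]$. Interpolation gives $|\phi_j|=O(r^{40}q^{2j})$, so the terms with $j>D_0$ contribute $O(q^{-J})$ at $\lambda_0=q^{-3}$. Using (3.1), then the hypothesis on $g$ and item 1 of Lemma 8,
$$\mathbb E_0\big[1_{\mathcal E}\,\tilde{\mathbb E}_H[gf_a^2]\big]=\mathbb E_{\lambda_0}[1_{\mathcal E}\,gf_a^2]+O(q^{-J})=(1+O(1/q))\,Q(a)+O(q^{-J}).$$
The diagonal term of $\mathbf M$ subtracts at most $\eta\|a_{\rm low}\|^2$. Since $\eta=r^{-6R_0}/q$, item 2 of Lemma 7 bounds this by $O(1/q)\,Q(a)+O(q^{-J})$. Hence
$$\langle a,\mathcal Ma\rangle=(1+O(1/q))\,Q(a)+O(q^{-J}).$$
The claim follows from item 3 of Lemma 7 and the min-max principle. ∎

**A polynomial that vanishes on the clusters.** Let $\gamma_1<\dots<\gamma_m$ be the elements of $\Gamma$ that are at least $q^{1/2-J}$. Each eigenvalue of $\mathcal M$ lies either in cluster $0$, where its absolute value is $O(q^{1/2-J})$, or in some cluster $i\ge1$, where it equals $(1+O(q^{-1/2}))\gamma_i$. Let $\tau=11\ell R_1$, so that $\mathbf M$ has at most $q^\tau$ rows, and define
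$$\Psi(x)=(q^{J-1}x)^{e_0}\prod_{i=1}^m(1-x/\gamma_i)^{e_i},\qquad e_i=2\Big(\tau+J\sum_{i'<i}e_{i'}\Big).$$
On cluster $i$, the $i$-th linear factor is $O(q^{-1/2})$, the later ones are $O(1)$, and the earlier ones are $O(q^J)$. So $|\Psi|=O(q^{-\tau})$ on the spectrum of $\mathcal M$. On the other hand, $|\Psi(x)|\ge1$ whenever $x\le-q^{1-J}$.

Because $|\Gamma|$ is bounded independently of $D$, so is the degree of $\Psi$. We may therefore fix $D\ge(D_0+3)\deg\Psi$.

**Putting the pieces together.** Let $\mathbf e_S\in\mathcal A$ be the constant unit vector indexed by $S$. For $i\le\deg\Psi$, the vector $\mathbf M(H)^i\mathbf e_S$ is a polynomial in $H$ of degree at most $D$. On $\mathcal E$, its monomials $H_F$ with non-sparse $F$ vanish. Subsets of sparse sets are sparse, so the remaining monomials form an element of $\mathcal A$. By induction, $\mathcal M^i\mathbf e_S$ agrees with $\mathbf M(H)^i\mathbf e_S$ on $\mathcal E$. Consequently,
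$$\mathbb E_0\big[1_{\mathcal E}\operatorname{tr}\Psi(\mathbf M(H))^2\big]=\sum_S\big\langle\Psi(\mathcal M)\mathbf e_S,\Psi(\mathcal M)\mathbf e_S\big\rangle=O(q^{\tau}\cdot q^{-2\tau})=o(1).$$
An eigenvalue of $\mathbf M(H)$ below $-q^{1-J}$ would make this trace at least 1. As $\mathcal E$ holds with high probability, Markov's inequality completes the proof of Theorem 5. ∎

## 4 Concluding Remarks

**Budgeted dense trees.** The main subroutine of [14] finds a tree with a nearly minimum ratio of cost to connected demands, while exceeding a budget by a controlled factor. In our instances, the relaxation achieves ratio $\lesssim r^{-2}$ within budget $O(r^6)$. By Theorem 2, every actual tree of cost at most $r^8$ has ratio $\gtrsim1$. Any rounding of this relaxation must therefore lose the factor of Theorem 1 in at least one of the two criteria.

**What remains open.** Our proof covers every fixed level, and we make no claim for polynomially many levels. We also have no reduction from a standard hardness assumption that yields these exponents. Finally, the exponent $2/11$ is still some distance from the algorithmic exponent $0.3$ of [3].

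## A Proof of Lemma 4

Call a link $e$ *active* if $H_e\,\xi_{\sigma(e)}=1$. When $\xi_{\sigma(e)}=1$, a tie is present with probability $(1+o(1))\lambda_0r^{-4}$, and a hook with probability $(1+o(1))\lambda_0r^{-5}$.

**The means.** Level $j$ contributes $r^2q^{2j}\cdot q^{-j}\cdot q^{L-j}=r^6$ to the expected cost, and the terminals contribute $O(\lambda_0r^6)$. The variable $\mathrm{conn}$ counts active ties together with an active hook at each end, in different branches. Its mean is
$$\Theta\big(r^{10}\cdot\lambda_0r^{-4}\cdot(\lambda_0r)^2\big)=\Theta(r^8/q^9)=\Theta(qk).$$

**Local contributions.** Use the product space from the proof of Lemma 8. Each of the two variables is a sum $X=\sum_\alpha X_\alpha$ of non-negative terms, each depending on boundedly many coordinates. Condition on any values of a bounded set $T$ of coordinates. In conditional expectation:

- there are $O(r^5)$ owners with $\xi_z=1$;
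- each branch has $O(q^j)$ level-$j$ nodes with $\xi_{P(v)}=1$;
- there are $O(r)$ active links at any given owner;
- there are $O(r^4)$ active hooks in any given branch.

The terms sharing a coordinate with $T$ involve one of boundedly many owners or branches. Their total conditional expectation is thus $O(r^4)$ for $\mathrm{cost}$. For $\mathrm{conn}$, choosing the three links successively gives $O(r^4\cdot r\cdot r)$. In both cases this is $O(q^{-3}\,\mathbb EX)$, since $\ell\ge10$.

**Concentration.** Fix an integer $s$, and expand $\mathbb E(X-\mathbb EX)^{2s}$ over $2s$-tuples of terms. Join two positions of a tuple if their terms share a coordinate. A tuple with an isolated position contributes zero, so only tuples with at most $s$ components matter.

Bound $|X_\alpha-\mathbb EX_\alpha|$ by $X_\alpha+\mathbb EX_\alpha$, and order each component so that every term after the first is joined to an earlier one. Summing over the first term of a component contributes at most $2\,\mathbb EX$. Summing over any later term contributes $O(q^{-3}\,\mathbb EX)$. Hence
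$$\mathbb E(X-\mathbb EX)^{2s}=O(q^{-3s})\,(\mathbb EX)^{2s}.$$
By Markov's inequality, $|X-\mathbb EX|>\mathbb EX/q$ with probability $O(q^{-s})$. Since $s$ is arbitrary, the lemma follows. ∎
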